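# Data Integration with Uniform Oracle Efficiency over a Range of Sample Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that select external studies for an internal analysis can be as efficient as an oracle that knows which studies are valid. This guarantee is pointwise, and it breaks down when an external bias is comparable to the sampling error. We show that it can be made uniform over a range $m\le n\le N$ of internal sample sizes. We consider a smooth parametric regression model with uniform moment and identification bounds and a fixed number of external studies. We construct a closed-form estimator that has the pointwise oracle property and whose mean squared errors, summed over the range, are at most $V\log(N/m)$ plus a constant, where $V$ is the oracle variance. The constant does not depend on the biases or on the range. We also consider a stronger oracle, which uses every study whose bias is below the sampling error. Near any interior distribution, the minimax total excess risk over this oracle is $\{2+o(1)\}\Delta\log\log(N/m)$ as $N/m\to\infty$, where $\Delta>0$ is the oracle variance reduction for the contrast of interest. One estimator attains this value for all contrasts. Proofs are given in the Appendix.

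## 1. Introduction

Published results from large studies can sharpen the analysis of a smaller internal study. When all studies sample one population, these results translate into moment constraints, and constrained maximum likelihood (CML) uses them efficiently (Qin 2000; Chatterjee et al. 2016). When populations differ, some constraints are biased, and the analyst has to decide which to keep.

Zhai and Han (2022) made this decision with a penalized CML (PCML) method. Their Theorem 5 states that the PCML estimator has the asymptotic variance of an oracle that uses exactly the valid constraints. Oracle properties have since been established in related settings, including those with uncertain external estimates and general target functionals (Huang, Huang, and Kim 2023; Zhai and Han 2024; Hu et al. 2022). See Andrews (1999) and Liao (2013) for earlier work on moment selection.

These oracle properties require each nonzero bias to be large relative to $n^{-1/2}$. The restriction is real, because consistent selection forces the worst-case normalized risk to diverge (Yang 2005; Leeb and Pötscher 2008). Another line of work therefore controls the worst case and gives up oracle efficiency. It includes compromise estimators (Bickel 1984; Armstrong, Kline, and Sun 2025) and shrinkage estimators that dominate the internal estimator (Cheng, Liao, and Shi 2019; Wang and Lin 2026).

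In this article we obtain oracle efficiency and a worst-case guarantee together, by evaluating an estimator over a range of sample sizes. A given bias is hard to handle only while $n$ is close to the size at which it becomes detectable. At larger sizes the study is removed. At smaller sizes it is effectively valid, and using it reduces the variance. The method we develop, screened CML (SCML), keeps the loss in the difficult stretch as small as possible.

Summing risks over sample sizes is an idea from information theory. The cumulative Kullback–Leibler risk of a Bayes mixture exceeds that of each component by at most a constant (Barron 1998), and van Erven, Grünwald, and de Rooij (2012) used cumulative risk to reconcile consistent selection with optimal rates. Thresholds of size $2\log\log n$ are due to Hannan and Quinn (1979). For two nested exponential families, van der Pas and Grünwald (2018) obtained consistent selection with worst-case risk of order $n^{-1}\log\log n$. Our problem has $2^K$ candidate sets of constraints, which are not nested, and an unrestricted covariate distribution. We bound the squared error of every contrast and determine the exact leading constant. To our knowledge, such results were not previously available.

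Our findings are as follows, for a fixed number $K$ of external studies. First, the SCML estimator satisfies the conclusion of Theorem 5 of Zhai and Han (2022). Second, under regularity conditions that are uniform over the model, it obeys a nonasymptotic oracle inequality with no separation condition on the biases. Third, under the same conditions, its summed risk exceeds that of their oracle by at most a constant. And last, near interior distributions at which integration helps, its excess over a stronger oracle is asymptotically minimax, including the constant. The average excess over that oracle can vanish uniformly if and only if $N/m\to\infty$.

## 2. The Proposed Method

### 2.1. Setting and Notation

The internal study observes $n$ independent copies of $(Y,W)$, where $W=(X,Z)$ contains conventional covariates $X$ and new covariates $Z$. The outcome has conditional density $f(y\mid W;\beta)$, with $\beta$ in a compact convex set $\mathcal B\subset\mathbb R^q$. The covariate distribution $Q$ is unknown, and we write $P=(\beta,Q)$.

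External study $k$ reports the solution $\theta_k^*$ of an estimating equation with estimating function $h_k(Y,X;\theta_k)$. Put
$$
g_k(W;\beta)=\int h_k(y,X;\theta_k^*)f(y\mid W;\beta)\,dy,\qquad \gamma_k=E\,g_k(W;\beta),\qquad k=1,\dots,K.
$$
The study is valid if its bias $\gamma_k$ is zero. Let $A^*=\{k:\gamma_k=0\}$, and stack the $g_k$ and $\gamma_k$ into $d$-dimensional vectors $g$ and $\gamma$. To select individual constraints, treat each component of $g$ as a separate study. We regard $\theta_k^*$ as fixed, except in Corollary 1.

Let $s=\partial\log f/\partial\beta$, and define
$$
S=E(ss^T),\qquad G=E(\partial g/\partial\beta^T),\qquad \Omega=\operatorname{var}(g),\qquad \Sigma=\Omega+GS^{-1}G^T .
$$
Let $\tilde\beta$ be the maximum likelihood estimator (MLE) over $\mathcal B$, and let $\tilde\gamma=n^{-1}\sum_i g(W_i;\tilde\beta)$. Sample versions of the four matrices, evaluated at $\tilde\beta$, carry hats. Under standard conditions,
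$$
\sqrt n\begin{pmatrix}\tilde\beta-\beta\\ \tilde\gamma-\gamma\end{pmatrix}\xrightarrow{d}\mathcal N\left\{0,\begin{pmatrix}S^{-1}&S^{-1}G^T\\ GS^{-1}&\Sigma\end{pmatrix}\right\}. \tag{1}
$$
A subscript $A\subset\{1,\dots,K\}$ extracts the rows, or the principal submatrix, belonging to the studies in $A$. Matrix inequalities are in the positive semidefinite order.

### 2.2. The CML Method for a Given Set of Studies

The one-step CML estimator based on $A$, and the Wald statistic for the validity of $A$, are
$$
\hat\beta_A=\tilde\beta-\hat S^{-1}\hat G_A^T\hat\Sigma_A^{-1}\tilde\gamma_A,\qquad T_A=n\tilde\gamma_A^T\hat\Sigma_A^{-1}\tilde\gamma_A ,
$$
with $\hat\beta_\emptyset=\tilde\beta$ and $T_\emptyset=0$. For any $A$ define
$$
V_A=S^{-1}-S^{-1}G_A^T\Sigma_A^{-1}G_AS^{-1}=(S+G_A^T\Omega_A^{-1}G_A)^{-1}. \tag{2}
$$
This is the asymptotic variance of $\hat\beta_A$ when $A\subset A^*$, and it decreases as $A$ grows. The oracle variance of Zhai and Han (2022) is $V_{A^*}$.

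### 2.3. The SCML Method for Heterogeneous Populations

Let $m\ge1$ be the smallest sample size under consideration. Define
$$
\ell(t)=\log\log(t/m+16),\qquad \ell_n=\ell(n),\qquad \kappa_n=2\ell_n+\ell_n^{3/4}.
$$
For $n\ge m$, form a lenient and a strict list of studies,
$$
\hat A^+=\{k:T_{\{k\}}\le\ell_n^3\},\qquad \hat A^-=\{k:T_{\{k\}}\le\ell_n^{1/2}\},
$$
and select
$$
\hat A=\begin{cases}\hat A^+,& T_{\hat A^+}\le\kappa_n,\\ \hat A^-,&\text{otherwise.}\end{cases} \tag{3}
$$
The SCML estimator is $\hat\beta_n=\hat\beta_{\hat A}$. If $\hat S$ or $\hat\Omega$ is singular, or if $\hat\beta_{\hat A}\notin\mathcal B$, we set $\hat\beta_n=\tilde\beta$.

The lenient screen removes only studies whose bias is unmistakable. The joint test then limits the bias that the remaining studies can cause together. A failed test usually means that some bias is near the detection boundary. The strict list is used in that case, so that the valid studies still contribute.

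### 2.4. Pointwise Efficiency versus Uniform Efficiency

For a unit vector $a$, write $r_n=E\{a^T(\hat\beta_n-\beta)\}^2$. We study $\sum_{n=m}^N r_n$. Dividing this sum by $\sum_{n=m}^N n^{-1}$ gives the mean of the normalized risk $nr_n$ when $n$ is spread evenly on the logarithmic scale. Oracle efficiency corresponds to a sum of about $a^TV_{A^*}a\log(N/m)$. The pointwise oracle property does not imply such a bound uniformly.

**Example 1.** Let $d=1$. With its likelihood replaced by the quadratic approximation, PCML takes $\hat\gamma$ to minimize
$$
(\tilde\gamma-\gamma)^2/(2\hat\Sigma)+\lambda_n|\tilde\gamma|^{-w}|\gamma|,
$$
and estimates $\beta$ by $\tilde\beta-\hat S^{-1}\hat G^T\hat\Sigma^{-1}(\tilde\gamma-\hat\gamma)$. The recommended tuning is $\lambda_n=Cn^{-1/2-w/4}$. We have $\hat\gamma=0$ exactly when $|\tilde\gamma|^{1+w}\le\hat\Sigma\lambda_n$.

Consider distributions satisfying Assumption 2 below, with $|GS^{-1}a|$ bounded away from zero and $\gamma$ a small multiple of $\lambda_N^{1/(1+w)}$. Then $\sqrt N\gamma\to\infty$. Uniformly over $N/2\le n\le N$, with probability tending to one, $\hat\gamma=0$ and the error in $a^T\beta$ is at least a constant times $\gamma$. The summed risk over $1\le n\le N$ is thus at least of order $N\gamma^2\asymp N^{w/(2+2w)}$. This is $N^{1/3}$ for $w=2$, whereas the oracle value is of order $\log N$.

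## 3. Asymptotic Properties of the SCML Method

### 3.1. External Study Selection Consistency and Asymptotic Distribution

We begin by checking that the pointwise theory is retained.

**Assumption 1.** The true $\beta$ is interior to $\mathcal B$; $S$ and $\Omega$ are nonsingular; $\hat S$, $\hat G$ and $\hat\Omega$ are consistent; and (1) holds.

**Theorem 1 (Pointwise Oracle Efficiency).** Under Assumption 1, for fixed $P$ and $m$, we have $P(\hat A=A^*)\to1$ and $\sqrt n(\hat\beta_n-\beta)\xrightarrow{d}\mathcal N(0,V_{A^*})$.

### 3.2. Uniform Oracle Information Integration

Uniform risk bounds need regularity conditions that are uniform over a class $\mathcal P$ of distributions.

**Assumption 2.** There are constants $c,M_0>0$ and a function $F(Y,W)\ge1$ such that, for every $P=(\beta,Q)\in\mathcal P$:

(i) the ball of radius $c$ about $\beta$ lies in $\mathcal B$;

(ii) on $\mathcal B$, $\log f$ is three times and $g$ is twice continuously differentiable in the parameter; $F$ bounds the derivatives of $\log f$ of orders one to three and those of $g$ of orders zero to two; and $EF^8\le M_0$;

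(iii) $E(s\mid W)=0$ and $S=-E(\partial s/\partial\beta^T)$;

(iv) $E\log\{f(Y\mid W;\beta)/f(Y\mid W;b)\}\ge c\|b-\beta\|^2$ for all $b\in\mathcal B$, and $\Omega\ge cI$.

These smoothness and moment conditions are stronger than those needed for a pointwise limit. They do not require nonzero biases to stay away from zero.

We compare SCML with a *moving oracle*, which at sample size $n$ uses
$$
A_n=\{k:n\|\gamma_k\|^2\le1\}.
$$
We credit this oracle with variance $V_{A_n}$ and charge it nothing for bias. Since $A_n\supset A^*$, we have $V_{A_n}\le V_{A^*}$, so this benchmark is the more demanding one. For estimators $\hat\psi_n$ of $a^T\beta$, define the total excess risk
$$
\mathcal E_{m,N}(\hat\psi,P)=\sum_{n=m}^N\left[E(\hat\psi_n-a^T\beta)^2-\frac{a^TV_{A_n}a}{n}\right]_+ .
$$
Because of the positive parts, a gain at one sample size cannot offset a loss at another.

**Theorem 2 (Oracle Inequality).** Under Assumption 2, there is a constant $M$, depending only on $c,M_0,q,d$ and $\mathcal B$, such that for all $P\in\mathcal P$, all unit vectors $a$ and all $N\ge m\ge1$,
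$$
\mathcal E_{m,N}(a^T\hat\beta,P)\le 2R+M(1+R^{3/4}),\qquad R=\sum_{n=m}^{N-1}\ell_n\,a^T(V_{A_{n+1}}-V_{A_n})a . \tag{4}
$$

The sum $R$ has at most $K$ nonzero terms. Each time the moving oracle drops a study, SCML pays, to leading order, $2\ell_n$ times the resulting increase in variance. These increases telescope, so $R\le\ell_N\,a^TS^{-1}a$. In particular, for each $\epsilon>0$, the sample sizes at which $nr_n>a^TV_{A_n}a+\epsilon$ make up a fraction $O\{\ell_N/\log(N/m)\}$ of the range on the logarithmic scale, uniformly in $P$.

The variance saved by using a study before it is dropped covers this payment, up to a constant. This gives the uniform version of Theorem 5 of Zhai and Han (2022).

**Theorem 3 (Uniform Oracle Efficiency).** Under Assumption 2, with a constant $M$ as in Theorem 2, for all $P\in\mathcal P$ and all $N\ge m\ge1$,
$$
\sum_{n=m}^N E\{(\hat\beta_n-\beta)(\hat\beta_n-\beta)^T\}\le V_{A_N}\log(N/m)+MI\le V_{A^*}\log(N/m)+MI. \tag{5}
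$$

Thus the average normalized risk is at most $V_{A^*}+o(1)$, uniformly over $\mathcal P$, however slowly $N/m$ diverges. Since $V_{A^*}\le S^{-1}$, the same estimator is protected, in this average sense, against doing worse than the internal MLE.

Uniformity also accommodates external sampling error. Given the external estimates, that error is simply a small bias.

**Corollary 1 (External Uncertainty).** Suppose that the reported estimates are random and independent of the internal data, and that Assumption 2 holds conditionally on them with fixed $c$ and $M_0$. Suppose that $E\|\gamma_k\|^2\le M_1/N_k$ for $k$ in a set $A^\circ$, and let $A_n^\circ=\{k\in A^\circ:N_k\ge n\}$. Then
$$
\sum_{n=m}^N r_n\le\sum_{n=m}^N n^{-1}E(a^TV_{A_n^\circ}a)+M\ell_N ,
$$
where $M$ may also depend on $M_1$.

Here $N_k$ plays the role of an external sample size. The estimator uses neither $N_k$ nor the external standard errors.

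### 3.3. The Exact Price of Uniformity

We now show that the leading term in (4) cannot be improved. Fix $P_0=(\beta_0,Q_0)$. Let $\mathcal P_N$ consist of all $(b,Q)$ with $\|b-\beta_0\|\le N^{-1/4}$ and $\|dQ/dQ_0-1\|_\infty\le N^{-1/4}$.

**Assumption 3.** The distribution $P_0$ is interior to $\mathcal P$, in the sense that $\mathcal P_N\subset\mathcal P$ for large $N$. At $P_0$, the oracle variance reduction $\Delta=a^T(S^{-1}-V_{A^*})a$ is positive.

**Theorem 4 (Minimax Excess Risk).** Let Assumptions 2 and 3 hold, and let $N\to\infty$ with $m=m(N)\le N$. The infima below are over all estimators, which may depend on $m,N,a$ and $P_0$.

(i) If $N/m\to\infty$, then
$$
\inf_{\hat\psi}\sup_{P\in\mathcal P_N}\mathcal E_{m,N}(\hat\psi,P)=\{2\Delta+o(1)\}\log\log(N/m),
$$
and $\hat\psi_n=a^T\hat\beta_n$ attains this value.

(ii) If $N/m$ is bounded, then $\inf_{\hat\psi}\sup_{P\in\mathcal P_N}\mathcal E_{m,N}(\hat\psi,P)\big/\sum_{n=m}^Nn^{-1}$ is bounded away from zero.

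The constant in (i) is twice the efficiency gain in the pointwise theorem. It depends on the number of studies and their correlations only through $\Delta$. Part (ii) shows that a diverging range is necessary for uniform efficiency relative to the moving oracle.

## 4. Implementation

At the observed sample size, the estimator is computed in three steps.

*Step 1.* Compute $\tilde\beta$, $\tilde\gamma$, $\hat S$, $\hat G$ and $\hat\Sigma$.

*Step 2.* Compute the $K$ statistics $T_{\{k\}}$ and the joint statistic $T_{\hat A^+}$, and apply (3).

*Step 3.* Return $\hat\beta_{\hat A}$, subject to the safeguard in Section 2.3.

There is no search over subsets, and no fit at any other sample size is needed. The only tuning parameter is $m$, and the choice $m=1$ covers all sample sizes. The proofs remain valid if fixed nonnegative constants, such as degrees of freedom, are added to the three thresholds.

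## 5. Discussion

Pointwise oracle efficiency and uniform oracle efficiency over a range of sample sizes can be had from one estimator. The uniform guarantee is an average. At an individual sample size, Lemma 1 below gives only $nr_n\le M\ell_n$, and some divergence is unavoidable for a consistent selector. The results do not make the usual Wald intervals uniformly valid.

We have kept $K$ and $q$ fixed and have not optimized $M$. Because $\log\log(N/m)$ grows slowly, this constant will matter in practice, and we have not studied numerical performance. It would be of interest to determine the minimax excess when $K$ grows with the range.

## Appendix: Proofs

Throughout, $M$ denotes a constant that may change from line to line. In Sections A.1–A.3 it depends only on $c,M_0,q,d$ and $\mathcal B$, and on $M_1$ for Corollary 1.

### A.1. A Normal Approximation

Under Assumption 2, the eigenvalues of $S$ and $\Sigma$ lie in $[1/M,M]$. Let $\Pi_A$ be the orthogonal projector onto the span of the columns of $\Sigma^{1/2}$ belonging to $A$. Put $\alpha=\Sigma^{-1/2}GS^{-1}a$ and $\mu_n=\sqrt n\,\Sigma^{-1/2}\gamma$. Then $\|\Pi_A\mu_n\|^2=n\gamma_A^T\Sigma_A^{-1}\gamma_A$. Hence, for a constant $c_0\ge1$,
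$$
a^TV_Aa=a^TS^{-1}a-\|\Pi_A\alpha\|^2,\qquad c_0^{-1}\max_{k\in A}n\|\gamma_k\|^2\le\|\Pi_A\mu_n\|^2\le c_0\max_{k\in A}n\|\gamma_k\|^2. \tag{6}
$$

**Lemma 1.** Let $n\ge m$ exceed a sufficiently large constant. On an enlarged probability space there are an event $\mathcal G$ and a normal vector $(\xi,z)$ such that $(\xi,\Sigma^{1/2}z)$ has the limit law in (1) and the following hold, with $y=\mu_n+z$ and $e(A)=a^T\xi-\alpha^T\Pi_Ay$.

(a) On $\mathcal G$, $T_A^{1/2}$ and $\|\Pi_Ay\|$ differ by at most 1 whenever either is at most $\ell_n^2$.

(b) On $\mathcal G$, $|e(\hat A)|\le\|\xi\|+M\ell_n^{1/2}$.

(c) $nr_n\le E\{e(\hat A)^2;\mathcal G\}+Mn^{-1/20}$.

Moreover, $nr_n\le M\ell_n$ for every $n\ge m$.

*Proof.* Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Write $s_b$ for the score at $b$. Assumption 2(iv) and the definition of the MLE give
$$
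c\|\tilde\beta-\beta\|^2\le n^{-1/2}\|\tilde\beta-\beta\|\sup_{b\in\mathcal B}\|\mathbb G_ns_b\| .
$$
The functions $s_b$ are bounded by $F$ and are Lipschitz in $b$ with constant $F$. For such a class, $EF^8\le M_0$ implies $E\sup_b\|\mathbb G_ns_b\|^8\le M$ (van der Vaart and Wellner 1996, Theorems 2.7.11, 2.14.2 and 2.14.5). Thus $E\|\tilde\beta-\beta\|^8\le Mn^{-4}$.

Let $\mathcal G_1$ be the event on which:

- $\|\tilde\beta-\beta\|\le n^{-1/3}$;
- the sample means of $g$, $\partial g/\partial\beta^T$ and $\partial s/\partial\beta^T$ at $\beta$ are within $n^{-1/3}$ of their expectations;
- the sample means of $F^2$, $ss^T$ and $gg^T$ at $\beta$ are within $n^{-1/6}$ of their expectations.

Markov's inequality, with eighth moments for the first two items and fourth moments for the last, gives $P(\mathcal G_1^c)\le Mn^{-4/3}$. On $\mathcal G_1$, the matrices $\hat S,\hat G,\hat\Sigma$ are within $Mn^{-1/6}$ of $S,G,\Sigma$. Taylor expansion of the score equation and of $\tilde\gamma$ shows that, on $\mathcal G_1$, the left side of (1) is within $Mn^{-1/6}$ of $\mathbb G_n(S^{-1}s,\ g+GS^{-1}s)$.

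We next apply Yurinskii's coupling (Pollard 2002, Chapter 10, Theorem 10). It implies that a normalized sum of independent, identically distributed centered vectors, with bounded dimension and third moment, can be coupled to within $3n^{-1/8}$ of a normal vector with the same covariance, outside an event of probability at most $Mn^{-1/9}$. This defines $(\xi,z)$. Let $\mathcal G$ be the part of $\mathcal G_1$ on which the coupling succeeds. On $\mathcal G$,
$$
\big|T_A^{1/2}-\|\Pi_Ay\|\big|\le Mn^{-1/8}\{1+\min(T_A^{1/2},\|\Pi_Ay\|)\},
$$
which gives (a).

On $\mathcal G_1$, either branch of (3) gives $T_{\hat A}\le M\ell_n$. This proves (b). It also gives $\sqrt n\|\hat\beta_{\hat A}-\tilde\beta\|\le M\ell_n^{1/2}$, so the safeguard is inactive on $\mathcal G_1$. On $\mathcal G$ we then have
$$
|\sqrt n\,a^T(\hat\beta_n-\beta)-e(\hat A)|\le Mn^{-1/8}\ell_n^{1/2}.
$$
By the Cauchy–Schwarz inequality, $\mathcal G_1\setminus\mathcal G$ contributes at most $M\ell_nn^{-1/18}$ to $nr_n$. Since $\mathcal B$ is bounded, $\mathcal G_1^c$ contributes at most $Mn^{-1/3}$. This proves (c). The last assertion follows from (b) and (c) for large $n$, and from the boundedness of $\mathcal B$ otherwise. ∎

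### A.2. Proof of Theorem 2

By Lemma 1, the terms with $m\le n<n_0m$ contribute at most a constant, for any fixed $n_0$. We choose $n_0$ large and consider only $n_0m\le n\le N$. Then both $n$ and $\ell_n$ exceed any required constant. The errors in Lemma 1(c) are summable against $1/n$, so it suffices to study $E\{e(\hat A)^2;\mathcal G\}$.

Order the studies so that $t_k=\|\gamma_k\|^{-2}\in(0,\infty]$ is nondecreasing. Then $A_n=\{k:t_k\ge n\}$. Put $D_k=\{k,\dots,K\}$ and
$$
J_k=a^T(V_{D_{k+1}}-V_{D_k})a\in[0,M],\qquad R'=\sum_{k:\,m\le t_k<N}J_k\,\ell(t_k).
$$
Study $k$ leaves $A_n$ after $n=\lfloor t_k\rfloor$, so $|R'-R|\le M$. By (6),
$$
E\,e(A_n)^2=a^TV_{A_n}a+(\alpha^T\Pi_{A_n}\mu_n)^2\le a^TV_{A_n}a+M\sum_{k:\,t_k\ge n}n/t_k. \tag{7}
$$
The last term, divided by $n$ and summed over $n$, is at most $M$.

Call $n$ *critical for $k$* if $t_k<n\le t_k\ell_n^4$. In that case $t_k/m\ge(n/m)^{1/2}$, and hence
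$$
t_k\ge m,\qquad \ell(t_k)\le\ell_n\le\ell(t_k)+1. \tag{8}
$$
The sum of $1/n$ over the sizes critical for $k$ is therefore at most $1+4\log\{\ell(t_k)+1\}$.

Since $\xi$ is a linear function of $z$ plus an independent normal vector, Lemma 1(b) gives, for $x\ge1$,
$$
E\{e(\hat A)^2;\ \mathcal G,\ \|z\|>x\}\le M(\ell_n+x^2)x^de^{-x^2/2}. \tag{9}
$$

*Step 1: sizes that are not critical for any study.* Every $k\notin A_n$ now has $n/t_k>\ell_n^4$. On $\mathcal G\cap\{\|z\|\le\kappa_n^{1/2}-c_0^{1/2}-1\}$, Lemma 1(a) and (6) give $\hat A^+=A_n$ and $T_{A_n}\le\kappa_n$. Hence $\hat A=A_n$. By (9), the rest of $\mathcal G$ contributes at most $M\exp(-\ell_n-\ell_n^{3/4}/4)$. This is summable against $1/n$, uniformly in $m$, because $\int_0^\infty\exp(-x^{3/4}/4)\,dx<\infty$. Together with (7), this bounds the total excess from these sizes by $M$.

*Step 2: a bound at critical sizes.* By (9), the event $\mathcal G\cap\{\|z\|>\ell_n^{1/4}/2\}$ contributes at most $M\exp(-\ell_n^{1/2}/9)$. By (8) and the bound that follows it, the sum of these terms against $1/n$ over critical sizes is at most $M$.

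We therefore work on $\mathcal G\cap\{\|z\|\le\ell_n^{1/4}/2\}$. There Lemma 1(a) and (6) give $A_n\subset\hat A^-\subset\hat A$. Suppose that $\hat A\ne A_n$, and put
$$
i=\min\hat A,\qquad \omega=\|\Pi_{\hat A}\mu_n\|,\qquad \Gamma_{i,n}=\sum_{k\in D_i\setminus A_n}J_k .
$$
Then $t_i<n$ and $c_0^{-1}n/t_i\le\omega^2\le c_0n/t_i$. Since $A_n\subset\hat A\subset D_i$, we have $\|(\Pi_{\hat A}-\Pi_{A_n})\alpha\|^2\le\Gamma_{i,n}$. Consequently
$$
|e(\hat A)-e(A_n)|\le\Gamma_{i,n}^{1/2}(\omega+\|z\|).
$$
Using $\omega\ge c_0^{-1/2}$, $\Gamma_{i,n}\le M$ and $|e(A_n)|\le\|\xi\|+M(1+\|z\|)$, we obtain
$$
e(\hat A)^2\le e(A_n)^2+\Gamma_{i,n}\omega^2+M(\Gamma_{i,n}n/t_i)^{1/2}(1+\|\xi\|^2+\|z\|^2). \tag{10}
$$

In the second branch of (3), $T_{\{i\}}\le\ell_n^{1/2}$. This forces $n/t_i\le4c_0\ell_n^{1/2}$.

In the first branch, $\omega\le\kappa_n^{1/2}+1+\ell_n^{1/4}/2$. Thus $\omega^2\le2\ell_n+3\ell_n^{3/4}$ and $n/t_i\le3c_0\ell_n$. Every $k\notin\hat A$ has $T_{\{k\}}>\ell_n^3$, so $n/t_k\ge\ell_n^3/(2c_0)>n/t_i$. It follows that $\hat A=D_i$ and that
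$$
t_i<n,\qquad \|\Pi_{D_i}\mu_n\|^2\le2\ell_n+3\ell_n^{3/4},\qquad n/t_k\ge\ell_n^3/(2c_0)\ \text{ for all }k<i. \tag{11}
$$
Condition (11) is deterministic. When it holds, we say that $i$ is *accepted at $n$*.

Taking expectations in (10), the excess over $E\,e(A_n)^2$ is at most $\sum_i(X_{i,n}+X'_{i,n}+X''_{i,n})$, where
$$
\begin{aligned}
X_{i,n}&=\Gamma_{i,n}\|\Pi_{D_i}\mu_n\|^2\,1\{i\text{ is accepted at }n\},\\
X'_{i,n}&=c_0\Gamma_{i,n}(n/t_i)\,1\{t_i<n\le4c_0t_i\ell_n^{1/2}\},\\
X''_{i,n}&=M(\Gamma_{i,n}n/t_i)^{1/2}\,1\{t_i<n\le4c_0t_i\ell_n\}.
\end{aligned}
$$
Each indicator implies that $n$ is critical for $i$.

*Step 3: the smaller terms.* Let $\bar\Gamma_i$ be the maximum of $\Gamma_{i,n}$ over the sizes under consideration that are critical for $i$. Indices $i$ with no such size can be ignored. By (8), $\bar\Gamma_i\ell(t_i)\le R'$. Direct summation, with $\bar\Gamma_i\le M$, gives
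$$
\sum_n\frac{X'_{i,n}+X''_{i,n}}n\le M\bar\Gamma_i\ell(t_i)^{1/2}+M\{\bar\Gamma_i\ell(t_i)\}^{1/2}\le M\sqrt{R'} .
$$

*Step 4: the leading term.* For each $i$ that is ever accepted, let $n_i\le N$ be the largest size at which it is. The ratio $\|\Pi_{D_i}\mu_n\|^2/n$ does not depend on $n$, and $\Gamma_{i,n}$ is nondecreasing in $n$. Hence
$$
\sum_n\frac{X_{i,n}}n\le(2\ell_{n_i}+3\ell_{n_i}^{3/4})\sum_{k\in D_i\setminus A_{n_i}}J_k. \tag{12}
$$

We claim that the sets $D_i\setminus A_{n_i}$ are disjoint. Let $i<j$ both be accepted. From (11) and (6),
$$
n_i/t_i\le3c_0\ell_{n_i},\qquad n_j/t_j\le3c_0\ell_{n_j},\qquad n_j/t_i\ge\ell_{n_j}^3/(2c_0).
$$
Also $\ell_{n_i}\le\ell(t_i)+1\le\ell_{n_j}+1$. Therefore
$$
\frac{n_i}{t_j}\le\frac{18c_0^3(\ell_{n_j}+1)}{\ell_{n_j}^2}\le1 .
$$
So $D_j\subset A_{n_i}$, which proves the claim.

Every $k$ in (12) satisfies $m\le t_k<N$ and $\ell_{n_i}\le\ell(t_k)+1$. Summing (12) over $i$, and using $J_k\le MJ_k^{3/4}$, gives at most $2R'+M(1+R'^{3/4})$.

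All the bounds on the excess at individual sizes were nonnegative, so they also bound its positive part. Adding them proves (4). ∎

### A.3. Proofs of Theorems 1 and 3 and Corollary 1

For Theorem 1, $T_{\{k\}}=O_p(1)$ if $k\in A^*$, and $T_{\{k\}}/n$ has a positive limit otherwise. Also $T_{A^*}=O_p(1)$. Since $\ell_n\to\infty$ and $\ell_n^3/n\to0$, with probability tending to one $\hat A=A^*$ and the safeguard is inactive. Apply (1) and (2) to $\hat\beta_{A^*}$.

For Theorem 3, put $w_n=a^TV_{A_n}a$ and $H_n=\sum_{j=m}^nj^{-1}$. The right side of (4) is at most $3R+M$. Summation by parts gives
$$
\sum_{n=m}^Nr_n\le w_NH_N+\sum_{n=m}^{N-1}(3\ell_n-H_n)(w_{n+1}-w_n)+M .
$$
We have $\log(n/m)\le H_n\le1+\log(n/m)$, so $3\ell_n-H_n\le M$. The increments of $w_n$ are nonnegative and have a bounded sum. The right side is thus at most $w_N\log(N/m)+M$ for every unit vector $a$, which is (5).

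For Corollary 1, apply Theorem 2 conditionally, with $R\le M\ell_N$. We have
$$
a^TV_{A_n}a\le a^TV_{A_n^\circ}a+M\sum_{k\in A_n^\circ}1\{n\|\gamma_k\|^2>1\}.
$$
By Markov's inequality, $\sum_{n\le N_k}n^{-1}P(n\|\gamma_k\|^2>1)\le M_1$ for $k\in A^\circ$. ∎

### A.4. Proof of Theorem 4

Constants may now depend on $P_0$ and $a$. Matrices without an argument, and the set $A^*$, refer to $P_0$.

*Step 1: the upper bound.* Bounded Fisher information implies that every $P\in\mathcal P_N$ is within Hellinger distance $MN^{-1/4}$ of $P_0$. By Assumption 2(ii) and the Cauchy–Schwarz inequality, $\gamma(P)$ and every $V_A(P)$ are then within $MN^{-1/4}$ of their values at $P_0$. The studies outside $A^*$ therefore leave $A_n$ before a fixed sample size. Hence $R\le\{\Delta+o(1)\}\ell_N+M$ on $\mathcal P_N$, and Theorem 2 gives the upper bound in (i).

*Step 2: a two-parameter submodel.* Put
$$
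b_0=V_{A^*}a,\qquad b_1=S^{-1}a,\qquad v_j=a^Tb_j,\qquad \phi=b_0^TG_{A^*}^T\Omega_{A^*}^{-1}g_{A^*}(W;\beta_0).
$$
Thus $v_1-v_0=\Delta$. Let $\phi_N$ be $\phi\,1\{|\phi|\le N^{1/24}\}$, centered under $Q_0$. The eighth moment bound shows that truncation changes $E\phi^2$ and $E(g_{A^*}\phi)=G_{A^*}b_0$ by $O(N^{-1/4})$.

Let $\rho=N^{-1/3}$. For $|u|\le\rho$ and $0\le\tau\le\rho$, define $P_{u,\tau}$, with density $p_{u,\tau}$, by
$$
\beta=\beta_0+ub_0+\tau(b_1-b_0),\qquad dQ=\{1-(u-\tau)\phi_N\}\,dQ_0 .
$$
These distributions lie in $\mathcal P_N$ for large $N$. The target is $\psi=a^T\beta_0+v_0u+\Delta\tau$.

The derivatives of $\log p_{u,\tau}$ of order $j\le3$ are bounded by $MF^j$. The scores have mean zero and satisfy the information identity. At the origin they are $b_0^Ts-\phi_N$ and $(b_1-b_0)^Ts+\phi_N$. By (2) and the Hellinger bound in Step 1, the information matrix throughout the submodel is
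$$
\operatorname{diag}(v_0,\Delta)+O(N^{-1/4}). \tag{13}
$$

Taylor expansion gives $\gamma_{A^*}(P_{u,\tau})=\tau G_{A^*}b_1+O(N^{-7/12})$. Hence there is $c_1>0$ such that $A_n\supset A^*$ whenever $n\le N$ and $n\tau^2\le c_1$. The benchmark under $P_{u,\tau}$ therefore satisfies
$$
a^TV_{A_n}(P_{u,\tau})a\le\begin{cases}v_0+MN^{-1/4},& n\tau^2\le c_1,\\ v_1+MN^{-1/4},&\text{always.}\end{cases} \tag{14}
$$

*Step 3: an information identity.* Let $\mathcal I=\{n:\max(m,N^{3/4})\le n\le N\}$. We may assume that $\hat\psi_n$ is bounded, by clipping it to the range of $\psi$.

Give $u$ the prior density $\rho^{-1}\cos^2\{\pi u/(2\rho)\}$ on $[-\rho,\rho]$. Give $\tau$ an independent prior of the same shape on some interval, with Fisher information $I_\tau$. Let $U_n$ be the derivative, in the direction $(1,\lambda)$, of the log joint density of the parameters and the data. Integration by parts, as in the van Trees inequality (Gill and Levit 1995), gives $E\{(\hat\psi_n-\psi)U_n\}=v_0+\lambda\Delta$. Thus, for $0\le\lambda\le1$ and $n\in\mathcal I$,
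$$
E(\hat\psi_n-\psi)^2=\frac{(v_0+\lambda\Delta)^2}{n\{v_0+\lambda^2\Delta+O(N^{-1/12})\}+\lambda^2I_\tau}+E\delta_n^2, \tag{15}
$$
where the denominator is $EU_n^2$ and
$$
\delta_n=\hat\psi_n-\psi-(v_0+\lambda\Delta)U_n/EU_n^2 .
$$
For $\lambda=0$, this also holds with $\tau$ held fixed.

To prove (ii), put the prior for $\tau$ on $[0,(c_1/N)^{1/2}]$. Then $I_\tau\le Mn$ for $m\le n\le N$. For a small fixed $\lambda>0$, (15) gives $nE(\hat\psi_n-\psi)^2\ge v_0+\lambda\Delta-o(1)$. Comparison with (14) proves (ii).

*Step 4: a window with little excess at $\tau=0$.* For (i), put $L=\log(N/m)$ and $\ell=\log L$. We may assume that $\sup_{\mathcal P_N}\mathcal E_{m,N}\le2\Delta\ell$, since otherwise the lower bound holds.

From now on, $U_n$ and $\delta_n$ denote the functions of $u$ and the data obtained with $\lambda=0$ and $\tau=0$. Write $\mathbb P_\tau$ and $\mathbb E_\tau$ for the joint law of $u$ and the data at a given $\tau$. By (14) and (15),
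$$
\sum_{n\in\mathcal I}\mathbb E_0\delta_n^2\le2\Delta\ell+o(1).
$$

Fix $\eta\in(0,1/4)$, and let constants depend on $\eta$. Consider windows of the form
$$
\mathcal W=\{n:\eta\ell\le n\epsilon^2\Delta\le2(1-\eta)\ell\},\qquad \epsilon>0 .
$$
Their endpoints have a fixed ratio, and $\mathcal I$ has logarithmic length at least $L/4-1$. So $\mathcal I$ contains at least $L/M$ disjoint windows. One of them satisfies
$$
\sum_{n\in\mathcal W}\mathbb E_0\delta_n^2\le M\ell/L. \tag{16}
$$
Fix this window. Its $\epsilon$ satisfies $\epsilon^2\le M\ell N^{-3/4}=o(\rho^2)$, and $\epsilon^2|\mathcal W|=(2-3\eta)\ell/\Delta+o(1)$. Put the prior for $\tau$ on $[\epsilon,(1+\eta/4)\epsilon]$, so that $I_\tau\le M/\epsilon^2$.

*Step 5: the risk inside the window.* We use a change of measure in the spirit of Brown and Low (1996). All estimates in this step are uniform over $n\in\mathcal W$ and over $\tau$ in the support of its prior.

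By (13) and Taylor expansion, the log likelihood ratio of the sample for $P_{u,\tau}$ against $P_{u,0}$ has, under $P_{u,\tau}$, mean
$$
\{1+o(1)\}n\tau^2\Delta/2\le\{1-\eta/2+o(1)\}\ell
$$
and variance $O(\ell)$. By Chebyshev's inequality, every event $B$ satisfies
$$
\mathbb P_\tau(B)\le L^{1-\eta/4}\,\mathbb P_0(B)+o(1).
$$
Apply this to $B_n=\{|\delta_n|>\eta\Delta\epsilon\}$. Markov's inequality and (16) give
$$
\epsilon^2\sum_{n\in\mathcal W}\mathbb P_\tau(B_n)\le ML^{-\eta/4}\ell+o(\ell)=o(\ell). \tag{17}
$$

By (13), the score for $u$ at $(u,0)$ has mean $O(\tau N^{-1/4})$ and bounded variance under $P_{u,\tau}$. The prior score is $O_p(1/\rho)$. Hence, under $\mathbb P_\tau$, we have $U_n=O_p(\sqrt n)$ and $U_n/\mathbb E_0U_n^2=O_p(n^{-1/2})=o_p(\epsilon)$. Now
$$
\hat\psi_n-\psi(u,\tau)=\delta_n+v_0U_n/\mathbb E_0U_n^2-\Delta\tau .
$$
The absolute error is therefore at least $(1-2\eta)\Delta\epsilon$, outside $B_n$ and a further event of probability $o(1)$. By (17), the Bayes risks summed over $\mathcal W$ are at least
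$$
\{(1-2\eta)^2(2-3\eta)\Delta-o(1)\}\,\ell. \tag{18}
$$
The benchmark terms summed over $\mathcal W$ are at most $M$.

*Step 6: the risk outside the window.* For $n\in\mathcal I$ with $n\epsilon^2\le c_1/4$, use (15) with $\lambda=0$ and the first case of (14). The Bayes risk falls below the averaged benchmark by at most $MN^{-1/12}/n$.

For the remaining $n\in\mathcal I\setminus\mathcal W$, use (15) with $\lambda=1$ and the second case of (14). The shortfall is at most $MN^{-1/12}/n+M/(n\epsilon)^2$.

These shortfalls sum to at most $M$. The supremum of $\mathcal E_{m,N}$ is at least the prior average of the excess summed over $\mathcal I$, and hence at least (18) minus a constant. Letting $\eta\downarrow0$ completes the proof. ∎
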